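# Semidefinite formulations of convex envelopes for polynomials with a given Newton polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a single semidefinite problem returns the convex envelope, over a box, of every polynomial with a prescribed set of monomials. The coefficients of the polynomial must enter the constraints affinely, and the evaluation point may enter only the objective. For monomial sets that are closed under divisors and contain all lattice points of their Newton polytope, we give the answer in every dimension and degree, except for one case with three nonlinear variables, which remains open. Besides the known univariate and quadratic cases, we find two cubic cases with exact formulations; one of these formulations works over every polygon. Outside these cases and the open one, no formulation exists, of any size. In particular, none exists for bivariate polynomials of degree at most two in each variable. The same method excludes the class of functions $g(x)+h(y)+cxy$ with $g,h$ cubic.

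KEYWORDS: convex envelopes, semidefinite programming, Newton polytopes, nonnegative polynomials, spectrahedral shadows.

## 1 Introduction

For a polynomial $f$ and a polytope $P\subset\mathbb R^n$, the convex envelope at $\mathbf x_0\in P$ is

$$conv_{f,P}(\mathbf x_0)=\sup\{\mathbf c^T\mathbf x_0+c_0\ :\ f(\mathbf x)-\mathbf c^T\mathbf x-c_0\ge 0\ \ \forall\,\mathbf x\in P\}.\qquad(1)$$

Locatelli [11] rewrote (1) as a semidefinite problem in two situations. The first is that of quadratic functions whose strictly convex faces have at most four vertices. The second is that of bivariate polynomials whose Hessian has a negative eigenvalue throughout the interior of $P$ and which are concave or strictly convex on each edge. He asked for more general conditions. In his formulations the coefficients of $f$ enter linearly, and a change of variables moves $\mathbf x_0$ into the objective. We study how far formulations of this kind extend when one prescribes the monomials of $f$ and assumes nothing about its curvature.

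A *pattern* is a finite set $A$ of monomials that contains $x_1,\dots,x_n$ and is closed under divisors. It is *saturated* if its exponents are all the lattice points of their convex hull. We write $\mathbb R[A]$ for its span, and $Q_m$ for the pattern of all monomials of degree at most two in $m$ variables. A *spectrahedral shadow* is a projection of the solution set of a linear matrix inequality. A *semidefinite formulation for $A$ over $P$* is a spectrahedral shadow $\mathcal S$ such that

$$conv_{f,P}(\mathbf x_0)=\sup\{\mathbf c^T\mathbf x_0+c_0\ :\ (f,\mathbf c,c_0)\in\mathcal S\}\qquad\forall\,f\in\mathbb R[A],\ \mathbf x_0\in P.\qquad(2)$$

All polytopes and boxes have nonempty interior. The closest earlier results are the following.

- *Multilinear and univariate patterns*: over a box, formulations follow from vertex enumeration (see [13]) and from the Markov–Lukács theorem.
- *Quadratic patterns*: Anstreicher and Burer [2] give formulations for $n\le3$, using triangulations and Diananda's theorem [8]. For sparse quadratics see [10].
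- *Patterns of full degree $d$*: Scheiderer [14] excludes $n=2$, $d\ge6$ and $n\ge3$, $d\ge4$.
- *The orthant*: Bodirsky, Kummer and Thom [6] characterize representability by sums of squares with fractional exponents. They deduce that the copositive cone of order five is not a spectrahedral shadow.

Convexification by patterns is developed in [3]. The Newton polytopes for which every globally nonnegative polynomial is a sum of squares are studied in [4]. Our main result concerns the corresponding question for boxes and arbitrary semidefinite formulations. Let $N=\{i: x_i^2\in A\}$, and let $A_N$ consist of the monomials of $A$ involving only the variables in $N$.

**Theorem 1.1** *Let $A$ be a saturated pattern. Assume that $A_N$ is not, up to renaming variables, $Q_3\cup\{x^3\}$. Then $A$ has a semidefinite formulation over a box if and only if one of the following holds:*

*(a) $|N|\le1$;*

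*(b) $A_N=Q_2$ or $A_N=Q_3$;*

*(c) $|N|=2$ and $A_N$ consists of $Q_2$ and exactly one cubic monomial.*

We have not been able to decide the excluded case. The negative statements concern formulations of the form (2). They do not rule out semidefinite problems whose data depend on $f$ or $\mathbf x_0$ in other ways.

Section 2 relates (2) to nonnegative polynomials. Section 3 constructs the formulations in case (c). Section 4 gives obstructions, which also apply to patterns that are not saturated. Section 5 proves Theorem 1.1.

## 2 Convex envelopes and nonnegative polynomials

Let $Pos(A,P)$ be the cone of elements of $\mathbb R[A]$ that are nonnegative on $P$. Spectrahedral shadows are preserved by finite sums and intersections, affine images and preimages, duality and closure (see [9, 14]).

**Proposition 2.1** *The following are equivalent:*

*(i) $A$ has a semidefinite formulation over $P$;*

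*(ii) $Pos(A,P)$ is a spectrahedral shadow;*

*(iii) the convex hull of $\{(m(\mathbf x))_{m\in A}:\mathbf x\in P\}$ is a spectrahedral shadow.*

**Proof.** Duality gives (ii)$\Leftrightarrow$(iii), and (1) gives (ii)$\Rightarrow$(i). Assume (i). Let $\mathcal T$ be the set of $f$ for which some $(f,\mathbf c,c_0)\in\mathcal S$ satisfies $\mathbf c^T\mathbf v+c_0\ge0$ at every vertex $\mathbf v$ of $P$. This is a spectrahedral shadow contained in $Pos(A,P)$. By the minimax theorem,

$$\sup_{(f,\mathbf c,c_0)\in\mathcal S}\ \min_{\mathbf x\in P}(\mathbf c^T\mathbf x+c_0)=\min_P conv_{f,P}=\min_P f .$$

So $\mathcal T$ contains every $f$ that is positive on $P$, and its closure is $Pos(A,P)$. □

When (ii) holds, (1) itself is a semidefinite problem, and any optimal solution is a supporting hyperplane of the envelope. We will use three known facts.

**Fact 1** (Dette and Studden [7]). A real symmetric polynomial matrix in $s$, of degree at most $2m$, is positive semidefinite on $[0,1]$ if and only if it equals $S_0+s(1-s)S_1$. Here $S_0,S_1$ are sums of matrix squares, of degrees at most $2m$ and $2m-2$. Such matrices therefore form a spectrahedral shadow.

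**Fact 2** (Scheiderer [14, Theorem 3.4], in the form of [15, Remark 2.11]). If $Pos(A,P)$ is a spectrahedral shadow, there are semialgebraic functions $u_1,\dots,u_r$ on $P$ such that every $p\in Pos(A,P)$ equals $\sum_{i=1}^r(\sum_j b_{ij}u_j)^2$ on $P$, for some real $b_{ij}$.

**Fact 3** (see [12]). Suppose $p=\sum g_i^2$, where the $g_i$ are finite real combinations of monomials with rational exponents. Then their exponents lie in half the Newton polytope of $p$.

## 3 Convex envelopes for two classes of cubic functions

Let $\mathcal G$ be the span of $1,x^{1/2},x,x^{3/2},x^2$ on $[0,1]$, and let $\mathcal G'$ be its image under $x\mapsto1-x$. Two functions are *tangent* at a point if their values and derivatives agree there, one-sidedly at an endpoint.

For $\alpha>0$, $\beta\ge0$ and $x_0>0$, the Cauchy–Schwarz inequality gives

$$0\le \mu_{\alpha,\beta}(x):=\frac{\beta+\alpha\sqrt{x_0x}}{\sqrt{\alpha x_0+\beta}}\le\sqrt{\alpha x+\beta}\qquad(x\ge0),\qquad(3)$$

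with tangency at $x_0$. Note that $\mu_{\alpha,\beta}$ is a nonnegative combination of $1$ and $\sqrt x$. Note also that $(x-x_1)\sqrt x$ is convex on $[0,\infty)$ whenever $x_1\ge0$.

**Lemma 3.1** *Let $\varphi\in\mathcal C^1[0,1]$, and let $\lambda_0\le\varphi$ be affine. There is an affine $\lambda$ with $\lambda_0\le\lambda\le\varphi$ on $[0,1]$ which either equals $\varphi$ at both endpoints or is tangent to $\varphi$ at some point.*

**Proof.** Maximize $\lambda(0)+\lambda(1)$ subject to the inequalities. Then $\varphi-\lambda$ has a zero. If both alternatives fail, its only zero is a simple one at an endpoint, say $0$. Then $\lambda+\varepsilon x$ is feasible for small $\varepsilon>0$, a contradiction. □

**Lemma 3.2** *Let $F$ be a polynomial of degree at most three that is positive on $[0,1]$. Let $Z$ be affine with $Z\le\sqrt F$ on $[0,1]$. Then some $G\in\mathcal G\cup\mathcal G'$ satisfies $Z\le G$ and $G^2\le F$ on $[0,1]$.*

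**Proof.** Raise $Z$ using Lemma 3.1. If $Z=\sqrt F$ at both endpoints, then $Z>0$ and we take $G=Z$. Otherwise $Z$ is tangent to $\sqrt F$ at some $x_0$, so

$$F-Z^2=(x-x_0)^2\ell(x),\qquad \ell\text{ affine},\quad \ell(x_0)\ge0 .$$

If $\ell\ge0$ on $[0,1]$, again take $G=Z$. By symmetry we may therefore assume $\ell(0)<0$. Then $x_0>0$ and $Z(0)^2>F(0)$, so $Z(0)<0$. Hence $Z$ has a root $\tau\in(0,x_0)$.

On $[0,\tau]$ consider the positive function $\psi=F/(x-x_0)^2$. It is tangent to $\ell$ at $\tau$. In particular $\ell(\tau)>0$ and $\psi'(\tau)=\ell'>0$. We claim that some $\kappa(x)=c+c'x$ with $c,c'\ge0$ satisfies $\kappa\le\psi$ on $[0,\tau]$ and is tangent to $\psi$ at a point $x_1\in[0,\tau)$.

If $\psi$ attains its minimum in $(0,\tau)$, take $\kappa=\min\psi$. Otherwise the minimum is attained at $0$. Then take $c=\psi(0)$, and let $c'$ be the minimum of the continuous extension of $(\psi(x)-\psi(0))/x$ to $[0,\tau]$. If this minimum were attained at $\tau$, we would have $\ell(\tau)=\kappa(\tau)$ and $\ell'\le c'$. This would give $\ell(0)\ge\kappa(0)>0$, which is false. So it is attained at some $x_1<\tau$, and the claim follows.

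Now put

$$\tilde F=F-(x-x_0)^2\kappa=Z^2+(x-x_0)^2(\ell-\kappa)=(x-x_1)^2(\alpha x+\beta).$$

We have $\beta\ge0$ because $\tilde F\ge0$ on $[0,\tau]$. We have $\alpha>0$ because $\ell-\kappa$ is negative at $0$ and nonnegative at $\tau$. The function $G=(x-x_1)\mu_{\alpha,\beta}$ belongs to $\mathcal G$, and (3) gives $G^2\le\tilde F\le F$. It is convex and tangent to $Z$ at $x_0$, so $G\ge Z$. □

**Theorem 3.1** *Over a polygon with $t$ vertices, the pattern $A=Q_2\cup\{x^3\}$ has a semidefinite formulation with $O(t)$ matrix inequalities of bounded order.*

**Proof.** Vertical lines through the vertices cut the polygon into fewer than $t$ trapezoids or triangles. It suffices to represent $Pos(A,T)$ for each piece $T$. After an affine change of $x$,

$$T=\{(x,y):0\le x\le1,\ l(x)\le y\le u(x)\},$$

with $l,u$ affine. Take $w=y-l(x)$ or $w=u(x)-y$. Each $p\in\mathbb R[A]$ can be written uniquely as

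$$p=F(x)-2Z(x)w+Cw^2,$$

with $\deg F\le3$, $Z$ affine and $C$ constant. Consider the conditions

$$G\ge Z,\qquad\begin{pmatrix}F&G\\G&C\end{pmatrix}\succeq0\qquad\text{on }[0,1].\qquad(4)$$

They imply $p=(F-2Gw+Cw^2)+2(G-Z)w\ge0$ on $T$.

The two choices of $w$ and the two choices $G\in\mathcal G$, $G\in\mathcal G'$ define four cones $K_1,\dots,K_4$ of polynomials for which (4) is solvable. They are spectrahedral shadows by Fact 1, with $s=\sqrt x$ or $s=\sqrt{1-x}$. We claim that

$$Pos(A,T)=\mathbb R_+(y-l)(u-y)+K_1+K_2+K_3+K_4 .\qquad(5)$$

Each $K_i$ is closed, since $G^2\le CF$ keeps $G$ bounded. The sum is closed, since nonnegative summands are bounded by their sum. It therefore suffices to decompose a polynomial $p$ that is positive on $T$.

Subtract from $p$ the largest multiple of $(y-l)(u-y)$ that preserves nonnegativity. The new $p$ is positive on the lower and upper edges. It has a zero $(x_0,y_0)$ with $l(x_0)<y_0<u(x_0)$. Thus $C>0$.

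Let $y^*(x)$ minimize $p(x,\cdot)$ over $\mathbb R$. Then $y^*$ is affine, and $D(x)=p(x,y^*(x))$ has degree at most three. Moreover $D(x_0)=0$, and $D\ge0$ near $x_0$ in $[0,1]$. It follows that $J=\{x\in[0,1]:D(x)<0\}$ is an interval, possibly empty. Indeed, for interior $x_0$ we have $D=(x-x_0)^2\ell$ with $\ell$ affine and $\ell(x_0)\ge0$. For $x_0=0$ we have $D=xq$ with $\deg q\le2$ and $q(0)\ge0$. The case $x_0=1$ is symmetric.

On $J$ we have $y^*\notin[l,u]$. By connectedness, either $y^*<l$ throughout $J$ or $y^*>u$ throughout $J$. So, for one choice of $w$, the polynomial $p$ is nonnegative for all $x\in[0,1]$ and $w\ge0$. For this choice $F>0$ and $Z\le\sqrt{CF}$. Lemma 3.2, applied to $CF$, solves (4). This proves (5). □

**Theorem 3.2** *The pattern $A=Q_2\cup\{xy^2\}$ has a semidefinite formulation over $[0,1]^2$.*

**Proof.** The elements of $\mathbb R[A]$ are exactly the polynomials

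$$p=F_0(x)(1-y)^2+2B(x)\,y(1-y)+F_1(x)\,y^2,$$

where $F_0,F_1,B$ have degree at most two and share the same coefficient $\alpha$ of $x^2$. Let $K$ be the cone of those $p$ for which some $G\in\mathcal G$ satisfies

$$G\ge-B,\qquad\begin{pmatrix}F_0&G\\G&F_1\end{pmatrix}\succeq0\qquad\text{on }[0,1].\qquad(6)$$

Define $K'$ in the same way with $\mathcal G'$. As before, $K+K'$ is a closed spectrahedral shadow contained in $Pos(A,[0,1]^2)$. We show that it contains every $p$ that is positive on the square. Observe that $G=-B$ solves (6) whenever $p\ge0$ on $[0,1]\times\mathbb R$.

*Step 1: producing a critical zero.* With $\varphi=B+\sqrt{F_0F_1}$ we have

$$p=\big(\sqrt{F_0}(1-y)-\sqrt{F_1}\,y\big)^2+2\varphi(x)\,y(1-y),\qquad(7)$$

so $\varphi\ge0$. Apply Lemma 3.1 with $\lambda_0=0$, and replace $B$ by $B-\lambda$. It suffices to solve (6) for the new $B$.

Suppose $\varphi(0)=\varphi(1)=0$. Then $F_0F_1-B^2$ has degree at most three, vanishes at both endpoints and is nonnegative near them in $[0,1]$. It is therefore nonnegative on $[0,1]$, and $G=-B$ works.

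Otherwise $\varphi(x_0)=\varphi'(x_0)=0$ for some $x_0$. By (7), $p$ and its gradient vanish at a point $(x_0,y_0)$ with $0<y_0<1$. With $\xi=x_0-x$ and $\eta=y-y_0$,

$$p=H(\xi,\eta)-\gamma\,\xi\eta^2,$$

where $H$ is a positive semidefinite quadratic form. After reflecting $x$ if necessary, $\gamma\ge0$. If $H-\gamma x_0\eta^2$ is positive semidefinite, then

$$p=(H-\gamma x_0\eta^2)+\gamma x\eta^2\in K.\qquad(8)$$

In particular we may assume $\gamma>0$ and $x_0>0$.

*Step 2: producing zeros on both horizontal edges.* Put $h(m)=H(1,m)$. Considering the rays $\eta=m\xi$, $\xi>0$, shows that $p\ge0$ on the square if and only if $h\ge\omega$ on $\mathbb R$, where

$$\omega(m)=\begin{cases}-\gamma y_0m,& m\le m_-:=-y_0/x_0,\\ \gamma x_0m^2,& m_-\le m\le m_+,\\ \gamma(1-y_0)m,& m\ge m_+:=(1-y_0)/x_0 .\end{cases}$$

The polynomials $\tilde h$ of degree at most two with $\omega\le\tilde h\le h$ form a compact set. Replace $h$ by one minimizing $\tilde h(-1)+\tilde h(0)+\tilde h(1)$. This subtracts from $p$ a positive semidefinite form in $(\xi,\eta)$, which belongs to $K$.

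By (8), we may assume that $h-\gamma x_0m^2$ is negative somewhere on $\mathbb R$. It then has no zero in $(m_-,m_+)$. The leading coefficient of $h$ is positive, because $\omega\to\infty$ at both ends. Hence $h-\omega$ has at most one zero on each of the two closed half-lines.

If $h-\omega$ had no zero other than some point $m_1$, we could subtract a small multiple of $(m-m_1)^2$ from $h$. This would contradict minimality. So there is a zero on each half-line. Equivalently, each of $F_0,F_1$ vanishes somewhere in $[0,x_0)$.

*Step 3: constructing $G$.* We have $\alpha=h(0)>0$, and $p\ge0$ on $[0,\infty)\times[0,1]$. Each $F_i$ therefore has one of the forms

$$\alpha(x-r_i)^2\quad(0\le r_i<x_0),\qquad x(\alpha x+\beta_i)\quad(\beta_i\ge0).$$

Put $g_i=\sqrt\alpha\,(x-r_i)$ in the first case and $g_i=\sqrt x\,\mu_{\alpha,\beta_i}$ in the second. Then $g_i^2\le F_i$, and $g_i$ is tangent to $\sqrt{F_i}$ at $x_0$.

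In every combination of cases, $G=g_0g_1$ belongs to $\mathcal G$ and is convex. By (7), the function $B+\sqrt{F_0F_1}$ is nonnegative near $x_0$ and vanishes there. So the convex function $G+B$ has value and derivative zero at $x_0$. Thus $G\ge-B$, and (6) holds. □

## 4 Classes with no semidefinite formulation

In this section $P$ is any polytope with $[0,\delta]^n\subseteq P\subset\mathbb R^n_+$ for some $\delta>0$. The first lemma carries the necessary condition of [6] from the orthant to a corner of $P$. The use of Hahn series and fractional exponents comes from that paper.

**Lemma 4.1** *If $A$ has a semidefinite formulation over $P$, there is an integer $k\ge1$ such that every $p\in\mathbb R[A]$ that is nonnegative on $\mathbb R_+^n$ is a sum of squares of polynomials in $x_1^{1/k},\dots,x_n^{1/k}$.*

**Proof.** Take $u_1,\dots,u_r$ from Fact 2. Let $R$ be the real closed field of Hahn series $\sum c_{\mathbf a}\mathbf t^{\mathbf a}$, with real coefficients and exponents in $\mathbb Q^n$ ordered lexicographically. The elements $t_1,\dots,t_n$ are positive infinitesimals. By the Tarski transfer principle [5], the $u_j$ extend to $R$, and Fact 2 remains valid over $R$.

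For real $\mathbf x>\mathbf 0$, the substitution $\sigma_{\mathbf x}:\mathbf t^{\mathbf a}\mapsto\mathbf x^{\mathbf a}\mathbf t^{\mathbf a}$ is an automorphism of the ordered field $R$ that fixes $\mathbb R$. Hence

$$u_j(x_1t_1,\dots,x_nt_n)=\sigma_{\mathbf x}(u_j(\mathbf t)).$$

By Gaussian elimination, the real span of the $u_j(\mathbf t)$ has a basis with distinct leading terms $\mathbf t^{\mathbf a_1},\dots,\mathbf t^{\mathbf a_s}$.

Let $p\ge0$ on the orthant. Apply Fact 2 over $R$ to the polynomial $p(X_1/t_1,\dots,X_n/t_n)$, and evaluate at $X_i=x_it_i$. We obtain $\beta_{ij}\in R$, independent of $\mathbf x$, with

$$p(\mathbf x)=\sum_i\Big(\sum_j\beta_{ij}\big(\mathbf x^{\mathbf a_j}+e_j(\mathbf x)\big)\Big)^2,$$

where each $e_j(\mathbf x)$ is infinitesimal.

Suppose $M=\max|\beta_{ij}|$ is infinite. Dividing by $M^2$ and taking standard parts gives a nontrivial real linear relation among the $\mathbf x^{\mathbf a_j}$, which is impossible. So $M$ is finite, and taking standard parts writes $p$ as a sum of squares of real combinations of the $\mathbf x^{\mathbf a_j}$. Fact 3 excludes negative exponents. Take for $k$ a common denominator of the $\mathbf a_j$, which do not depend on $p$. □

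The obstructions below use the fact that $k$ is independent of $p$. Degenerating families have long been used to disprove degree bounds for polynomial certificates (see [16]). Here, in cases (i)–(v), the limit yields an identity along a segment of zeros, and this identity fails when continued to complex infinity.

**Theorem 4.1** *Let $x,y$ and, where it occurs, $z$ be distinct variables. Suppose that a pattern $A$ contains $x^2,xy,y^2$ and one of the following:*

*(i) $x^3$ and $x^2y$;*

*(ii) $x^2y$ and $xy^2$;*

*(iii) $x^3$ and $y^3$;*

*(iv) $z^2$ and $xyz$;*

*(v) $z^2$ and $x^2z$;*

*(vi) $x^6$.*

*Then $A$ has no semidefinite formulation over $P$.*

**Proof.** Suppose it has one, and take $k$ from Lemma 4.1. We may assume that $k$ is even. By Fact 3, variables absent from a polynomial are absent from its squares.

*Cases (i)–(v).* Put $L=x+y-1$. Let

$$q=\begin{cases}x^2&\text{in (i) and (v)},\\ xy&\text{in (ii) and (iv)},\\ x^2-xy+y^2+x+y+1&\text{in (iii)}.\end{cases}$$

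In (iii) we have $Lq=x^3+y^3+3xy-1$. For $0<\varepsilon\le1/8$ define $p_\varepsilon\in\mathbb R[A]$ by

$$p_\varepsilon=\begin{cases}L^2+2\varepsilon Lq+16\varepsilon^2&\text{in (i)–(iii)},\\ L^2+(z-1)^2+2\varepsilon(z-1)q+16\varepsilon^2&\text{in (iv), (v)}.\end{cases}$$

These polynomials are nonnegative on the orthant, where $q\ge0$. For the first one, this is clear if $L\ge0$. If $L<0$, then $q\le4$, and completing the square gives $p_\varepsilon\ge\varepsilon^2(16-q^2)\ge0$. For the second one, the same bound applies if $x+y\le2$. If $x+y\ge2$, then $L^2\ge q/4\ge2\varepsilon q$, which suffices since $z\ge0$.

By Lemma 4.1 and Fact 3, $p_\varepsilon=\|\mathbf g_\varepsilon\|^2$, where the components of $\mathbf g_\varepsilon$ lie in a fixed finite-dimensional space $W$. This space is spanned by the monomials with exponents in $\frac1k\mathbb N$ that have

- total degree at most $3/2$, in (i)–(iii);
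- degree at most $1$ in $(x,y)$ and at most $1$ in $z$, in (iv) and (v).

We may use $\dim W$ components. Since $p_\varepsilon$ stays bounded, a subsequence of $\mathbf g_\varepsilon$ converges to some $\mathbf g_0$ as $\varepsilon\to0$. The polynomial $\|\mathbf g_0\|^2$ is quadratic, so $\mathbf g_0$ has total degree at most $1$.

Let $\Gamma$ be the segment $x=s$, $y=1-s$, $0<s<1$, with $z=1$ in (iv) and (v). On $\Gamma$ we have $\|\mathbf g_\varepsilon\|=4\varepsilon$. The restrictions of elements of $W$ to $\Gamma$ form a finite-dimensional space. So, along a further subsequence, $\varepsilon^{-1}\mathbf g_\varepsilon|_\Gamma$ converges to a vector $\mathbf h$ of such restrictions.

Let $\partial=\partial/\partial x$ in (i)–(iii), and $\partial=\partial/\partial z$ in (iv) and (v). On $\Gamma$,

$$2\varepsilon q=\partial p_\varepsilon=2\langle\mathbf g_\varepsilon,\partial\mathbf g_\varepsilon\rangle .$$

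Dividing by $2\varepsilon$ and passing to the limit gives

$$q=\langle\mathbf h,\partial\mathbf g_0\rangle\qquad\text{on }\Gamma.\qquad(9)$$

Each function $s^a(1-s)^b$ extends holomorphically to $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$, and is $O(|s|^{a+b})$ as $s\to i\infty$. Identity (9) persists on that domain.

In (i)–(iii), $\mathbf h=O(|s|^{3/2})$ and $\partial\mathbf g_0=O(1)$. In (iv) and (v), $\mathbf h=O(|s|)$. Also $\partial\mathbf g_0=O(|s|^{1-1/k})$, because only monomials involving $z$ survive differentiation. So the right side of (9) is $o(|s|^2)$ in all cases. But $q(s,1-s)$ has degree exactly two, a contradiction.

*Case (vi).* Put $\Pi(u)=(u+1)(u+2)(u+3)$ and

$$p(u,y)=\Pi(u)^2-2uy+y^2 .$$

Since $\Pi(u)\ge u$ for $u\ge0$, we have $p\ge0$ on $\mathbb R\times\mathbb R_+$. Apply Lemma 4.1 to $p((x-1)/\varepsilon,y)$, substitute $x^{1/k}=1+\varepsilon u/k$ and $y^{1/k}=w$, and let $\varepsilon\to0$. Sums of squares of bounded degree form a closed cone. Hence

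$$p(u,w^k)=\Big\|\sum_{j=0}^k w^j\mathbf g_j(u)\Big\|^2,$$

with polynomial vectors $\mathbf g_j$ of degree at most three.

The coefficient of $u^6$ is $1$, so $\deg\mathbf g_j\le2$ for $j\ge1$. The coefficient of $w^{2k}$ is $1$, so $\mathbf g_k$ is constant. At each of the three roots of $\Pi$ the left side is $O(w^k)$, so $\mathbf g_j$ vanishes there for $j<k/2$. Consequently $\mathbf g_0=\Pi\mathbf v$ for a constant vector $\mathbf v$, and $\mathbf g_j=\mathbf 0$ for $0<j<k/2$. Comparing coefficients of $w^k$ now gives

$$\|\mathbf g_{k/2}(u)\|^2=-2u-2\langle\mathbf v,\mathbf g_k\rangle\,\Pi(u).$$

The right side has degree one or three, which is impossible. □

## 5 Convex envelopes over boxes

**Proof of Theorem 1.1.** The space $\mathbb R[A]$ is invariant under translating and rescaling each variable, so we may take the box to be $[0,1]^n$.

*Sufficiency.* Every $p\in\mathbb R[A]$ is affine in each variable outside $N$. It is therefore nonnegative on the box if and only if it is nonnegative for every assignment of $0$ or $1$ to these variables. Each assignment gives an element of $\mathbb R[A_N]$, depending linearly on $p$. By Proposition 2.1 it suffices to treat $A_N$. Case (a) follows from Fact 1, case (b) from [2], and case (c) from Theorems 3.1 and 3.2.

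*Necessity.* Suppose that a formulation exists and $|N|\ge2$. By saturation, $A_N$ contains $Q_{|N|}$.

Let $|N|=2$. Any two cubic monomials give case (i), (ii) or (iii) of Theorem 4.1, after exchanging the variables if necessary. For the pair $x^3,xy^2$ this uses saturation, which adds $x^2y$. So there is at most one cubic monomial. A quartic monomial would produce two: this is clear for mixed monomials, while $x^4$ and $y^2$ force $x^2y$. Hence (b) or (c) holds.

Let $|N|=3$. Cases (iv) and (v) exclude all mixed cubic monomials, and (iii) allows at most one cube. A fourth power would again force a mixed cubic monomial. Hence $A_N$ is $Q_3$ or the excluded pattern.

Let $|N|\ge4$. The Horn form

$$(x_1+\dots+x_5)^2-4(x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1)$$

is nonnegative on the orthant, and for no $k$ is it a sum of squares of polynomials in the $x_i^{1/k}$ [6, Example 3.4]. Setting $x_5=1$ gives, after renaming variables, an element of $\mathbb R[A]$. Lemma 4.1 writes this element as a sum of squares of functions which, by Fact 3, have degree at most one. Homogenizing gives a contradiction. □

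**Corollary 5.1** *Let $d_1,\dots,d_n\ge1$. The polynomials of degree at most $d_i$ in each $x_i$ have a semidefinite formulation over a box if and only if at most one $d_i$ exceeds $1$.*

Thus the result of [11] covers the function $x^2y^2$ over the unit square, but no formulation covers the span of its divisors.

**Corollary 5.2** *Let $A$ be any pattern, saturated or not, with a semidefinite formulation over a box. If $x^2,xy,y^2\in A$, then, after possibly exchanging $x$ and $y$, every monomial of $A$ in these two variables divides $x^5$ or $xy^2$.*

**Proof.** By cases (i)–(iii) of Theorem 4.1, we may assume that the cubic monomials in $x,y$ lie in $\{x^3,xy^2\}$. Since $A$ is closed under divisors, every monomial of higher degree in $x,y$ is a power of $x$. Case (vi) bounds its exponent by five. □

In particular, the separable plus quadratic polynomials of [1] have no formulation over a square, already in degree three.

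## 6 Conclusions and future research

For saturated patterns over boxes, we have decided whether a formulation of the form (2) exists, except when $A_N=Q_3\cup\{x^3\}$. The two new cubic formulations require no condition on the Hessian. The obstructions apply to formulations of any size.

The pattern $Q_3\cup\{x^3\}$ is the natural next case. For patterns that are not saturated, our results are partial. In two variables, a pattern lacking one of $x^2,xy,y^2$ reduces to univariate problems. Up to symmetry, five bivariate patterns remain undecided: those generated by $Q_2$ together with $\{x^4\}$, $\{x^5\}$, $\{x^3,xy^2\}$, $\{x^4,xy^2\}$ or $\{x^5,xy^2\}$.
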